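\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{A First-Order Proof of Glaudo's Criterion for $c$-concavity on a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Glaudo's theorem that, on a compact Riemannian manifold, a function $f$ with $\nabla^2f\le(1-\eps)g$ and small gradient is $c$-concave for the quadratic cost. One integration by parts shows that $\exp(-\nabla f)$ has invertible differential. The first-order condition at a minimum point then exhibits $f$ as an infimum of cost functions. No comparison theorem, convexity radius, injectivity radius or covering argument is needed.
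\end{abstract}

\section{Introduction}
Consider optimal transport on a compact Riemannian manifold $(M,g)$ with cost $c=\frac12d^2$. By McCann's extension~\cite{McCann} of Brenier's theorem~\cite{Brenier}, the optimal map out of an absolutely continuous measure has the form $T=\exp(-\nabla f)$. Its potential $f$ is \emph{$c$-concave}, that is, an infimum of functions $c(\cdot,z_i)-a_i$ with $z_i\in M$ and $a_i\in\R$.

This is a global property, so one would like to recognize it from the derivatives of $f$. Villani~\cite[Theorem 13.5]{Villani} showed that a small $C^2$ norm suffices. Glaudo~\cite[Theorem 1.1]{Glaudo} obtained the following quantitative criterion, which is the subject of this note.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that the compact Riemannian manifold $(M,g)$ has sectional curvature at most $K$, where $K\ge0$. There is $C_*>0$, depending only on $K$, the diameter and the injectivity radius, with the following property. For every $\eps>0$, each $f\in C^2(M)$ satisfying
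\[
 \|\nabla f\|_\infty\le\min\left(\frac{\eps}{3K\diam(M)},\,C_*\right)
 \qquad\text{and}\qquad \nabla^2f\le(1-\eps)g
\]
is $c$-concave. (For $K=0$ the fraction is read as $+\infty$.)
\end{theorem}

We know of two earlier routes to this result. Glaudo, following Villani, fixes $x$ and shows that it minimizes $y\mapsto c(y,T(x))-f(y)$. An oscillation estimate confines the problem to a small ball, a lower bound on the convexity radius shows that the ball is convex, and the Hessian comparison theorem shows that the function is convex there.

The other route is through earlier work of Lee~\cite[Theorem 1.3]{Lee}. In our sign convention, it gives $c$-concavity when $\nabla^2f<(\theta\cot\theta)g$, where $\theta=\sqrt K|\nabla f|<\pi$, and this implies Theorem~\ref{thm:main}. Lee uses a comparison theorem for matrix Riccati equations to show that all the maps $\exp(-t\nabla f)$, $0\le t\le1$, are local diffeomorphisms. He deduces that they are global diffeomorphisms, solves the Hamilton--Jacobi equation by characteristics, and integrates the solution along curves.

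Like Lee, we start from the invertibility of $dT$. What we add is a direct way to finish: \emph{fix $y$ and minimize over $x$}. Namely, we prove that
\begin{equation}\label{eq:formula}
 f(y)=\min_{x\in M}\big\{c(y,T(x))-a(x)\big\},
 \qquad\text{where } a=\tfrac12|\nabla f|^2-f .
\end{equation}
At a minimum point, the first-order condition says that a geodesic from $x$ and a geodesic from $y$ arrive at $T(x)$ with the same velocity. Hence $x=y$. This observation replaces the whole local-to-global part of either earlier proof.

The argument is given in full in Section~\ref{sec:proofs}, and rests only on the Jacobi equation and the first variation formula. It works whenever $K\|\nabla f\|_\infty^2<2\eps$. Lee's theorem also covers this range, so our contribution is the proof and not the criterion. The last section, which the proof does not use, shows that the order $\sqrt\eps$ for the gradient is the best possible.

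\section{Notations}
The manifold $M$ is smooth, compact, connected, without boundary and of positive dimension. Geodesics are parametrized on $[0,1]$.
\begin{itemize}
\item We write $\langle\cdot,\cdot\rangle$ for $g$ and $R$ for the curvature tensor. Since $K\ge0$, the curvature bound gives $\langle R(v,w)w,v\rangle\le K|v|^2|w|^2$.

\item Given $f\in C^2(M)$, we set
\[
 \gamma_x(t)=\exp_x(-t\nabla f(x)),\qquad T(x)=\gamma_x(1),\qquad a=\tfrac12|\nabla f|^2-f .
\]
Both $T$ and $a$ are of class $C^1$.

\item Given $v\in T_xM$, we let $J(t)$ be the derivative of $x\mapsto\gamma_x(t)$ in the direction $v$. Thus $J(1)=dT_x(v)$, and $J$ is the Jacobi field along $\gamma_x$ determined by
\begin{equation}\label{eq:jacobi}
 J''=-R(J,\dot\gamma_x)\dot\gamma_x,\qquad J(0)=v,\qquad J'(0)=-\nabla_v\nabla f .
\end{equation}
\end{itemize}

We use the first variation formula in the following standard form (compare~\cite{McCann}), which is valid on the cut locus too. If $\sigma$ is a minimizing geodesic from $y$ to $z$, there is a smooth function $E$ near $z$ such that
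\begin{equation}\label{eq:first}
 E\ge c(y,\cdot),\qquad E(z)=c(y,z),\qquad \nabla E(z)=\dot\sigma(1).
\end{equation}
Indeed, extend each small $w\in T_zM$ to a parallel field $w_t$ along $\sigma$, and let $E(\exp_zw)$ be the energy $\frac12\int_0^1|\dot\sigma_w|^2$ of the curve $\sigma_w(t)=\exp_{\sigma(t)}(tw_t)$. The first two properties hold because $\sigma_w$ joins $y$ to $\exp_zw$ and $\sigma_0=\sigma$. The third is the first variation of energy at the geodesic $\sigma$.

\section{Main Theorem}
The theorem follows from the two propositions of the next section.

\begin{proof}[Proof of the Main Theorem]
Take $C_*=\diam(M)$. Then
\[
 K\|\nabla f\|_\infty^2\le K\diam(M)\|\nabla f\|_\infty\le\eps/3<2\eps .
\]
By Proposition~\ref{prop:invertible}, $dT$ is everywhere invertible. By Proposition~\ref{prop:envelope}, $f$ is $c$-concave.
\end{proof}

\begin{remark}
The restriction $\|\nabla f\|_\infty\le\diam(M)$ is automatic, so $C_*$ can be deleted from the statement. Indeed, since $\nabla^2f\le g$, Taylor's formula along $\gamma_x$ and along a minimizing geodesic from a minimum point of $f$ to $x$ gives
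\[
 \tfrac12|\nabla f(x)|^2\le f(x)-f(T(x))\le f(x)-\min f\le\tfrac12\diam(M)^2 .
\]
\end{remark}

We also recover the application to transport maps in~\cite[Corollary 3.4]{Glaudo}, by the usual duality argument.

\begin{corollary}[Optimality Condition]
For $f$ as in Theorem~\ref{thm:main} and any Borel probability measure $\mu$ on $M$, the map $T$ transports $\mu$ optimally to $T_\#\mu$.
\end{corollary}
\begin{proof}
Consider the continuous function $\psi(z)=\min_y\{c(y,z)-f(y)\}$. Proposition~\ref{prop:envelope} gives $c(y,T(x))-f(y)\ge a(x)$, with equality for $y=x$. Hence $\psi(T(x))=c(x,T(x))-f(x)$, and every coupling $\pi$ of $\mu$ and $T_\#\mu$ satisfies
\[
 \int c\,d\pi\ge\int f\,d\mu+\int\psi\circ T\,d\mu=\int c(x,T(x))\,d\mu(x).\qedhere
\]
\end{proof}

\section{Technical Propositions and Proofs}\label{sec:proofs}
Curvature enters only in the first step, which is the classical index form computation for excluding focal points.

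\begin{proposition}[Invertibility of the Differential]\label{prop:invertible}
Let $f\in C^2(M)$ satisfy $\nabla^2f\le(1-\eps)g$ and $K\|\nabla f\|_\infty^2<2\eps$. Then $dT_x$ is invertible for every $x\in M$.
\end{proposition}
\begin{proof}
Note that $1-\eps\ge0$, because $\nabla^2f\ge0$ at a minimum point of $f$. Suppose that $dT_x(v)=J(1)=0$, and put $A=\int_0^1|J'|^2$. By Cauchy--Schwarz,
\[
 |J(t)|^2\le\Big(\int_t^1|J'|\Big)^2\le(1-t)A,
\]
and in particular $|v|^2\le A$. Integrating by parts and using \eqref{eq:jacobi}, we get
\[
 A=\nabla^2f(v,v)+\int_0^1\langle R(J,\dot\gamma_x)\dot\gamma_x,J\rangle\,dt
 \le\Big(1-\eps+\tfrac12K|\nabla f(x)|^2\Big)A .
\]
The factor in parentheses is less than $1$. Hence $A=0$ and $v=0$.
\end{proof}

\begin{proposition}[The Potential as a Minimum]\label{prop:envelope}
Let $f\in C^2(M)$ be such that $dT_x$ is invertible for every $x\in M$. Then \eqref{eq:formula} holds for every $y\in M$, and the minimum is attained exactly at $x=y$. In particular, $f$ is $c$-concave.
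\end{proposition}
\begin{proof}
Fix $y$. By compactness, the function $c(y,T(\cdot))-a$ has a minimum point $x$. Let $\sigma$ be a minimizing geodesic from $y$ to $T(x)$, and take $E$ as in \eqref{eq:first}. The $C^1$ function $E\circ T-a$ has a local minimum at $x$, so for all $v\in T_xM$
\[
 da_x(v)=\langle dT_x(v),\dot\sigma(1)\rangle .
\]
We can also compute $da_x$ from the definition of $a$. By \eqref{eq:jacobi}, the function $p(t)=\langle J(t),\dot\gamma_x(t)\rangle$ satisfies $p''=0$, and therefore
\[
 da_x(v)=\langle\nabla_v\nabla f,\nabla f\rangle-\langle v,\nabla f\rangle
 =p'(0)+p(0)=p(1)=\langle dT_x(v),\dot\gamma_x(1)\rangle .
\]
Since $dT_x$ is onto, $\dot\sigma(1)=\dot\gamma_x(1)$. Two geodesics with the same final point and final velocity coincide, so $\sigma=\gamma_x$. Thus $x=y$, and the minimum value is
\[
 \tfrac12|\dot\sigma|^2-a(y)=\tfrac12|\nabla f(y)|^2-a(y)=f(y).\qedhere
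\]
\end{proof}

\section{A Counterexample to a Weaker Gradient Bound}
Glaudo~\cite[Section 3]{Glaudo} asks whether the order $\eps$ in the gradient bound is optimal. The two propositions above, like Lee's theorem, show that the order $\sqrt\eps$ suffices. We check that no larger order does. The obstruction is the one in~\cite[Section 5]{Glaudo}, made quantitative with an explicit function.

\begin{proposition}
On the unit sphere $\mathbb S^2$, for every sufficiently small $\eps>0$, there is a smooth $f$ with $\nabla^2f\le(1-\eps)g$ and $\|\nabla f\|_\infty\le4\sqrt\eps$ that is not $c$-concave.
\end{proposition}
\begin{proof}
Let $\lambda=2\sqrt\eps$. On $\R^3$ put $\rho=\sqrt{x_1^2+x_2^2}$, $q=\sqrt{\lambda^2+\rho^2}$ and $u=\lambda(q+x_1)$. Since $q-\rho\le\lambda$, the Euclidean derivatives of $u$ satisfy
\[
 |Du|\le2\lambda,\qquad D^2u\le\frac\lambda q\,I,\qquad
 -x\cdot Du\le\lambda\rho-\frac{\lambda\rho^2}{q}\le\frac{\lambda^2\rho}{q}.
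\]
On the sphere, Cauchy--Schwarz then gives
\[
 \nabla^2u=D^2u|_{T\mathbb S^2}-(x\cdot Du)\,g\le\frac{\lambda+\lambda^2\rho}{q}\,g\le\sqrt{1+\lambda^4}\,g .
\]
Hence $f=\beta u$, with $\beta=(1-\eps)/\sqrt{1+\lambda^4}$, obeys both required bounds. At the pole $N=(0,0,1)$ we have $\nabla f=\beta\lambda e_1$ and $\nabla^2f=\beta g$.

Suppose that $f$ is $c$-concave. By compactness, there is $z$ such that $c(z,\cdot)-f$ has a minimum at $N$. By \eqref{eq:first}, a minimizing geodesic from $z$ to $N$ has final velocity $\beta\lambda e_1$, so its length is $r=\beta\lambda$, which lies in $(0,\pi)$ for small $\eps$. The Hessian of $c(z,\cdot)$ at $N$ in the orthogonal direction $e_2$ equals $r\cot r$. Minimality therefore forces
\[
 1-\tfrac43\eps+O(\eps^2)=r\cot r\ge\beta=1-\eps+O(\eps^2),
\]
which fails for small $\eps$.
\end{proof}

\end{document}
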